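\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\gen}{\mathsf{g}}

\title{Indistinguishability and Simulation in\\ Computational Differential Privacy (CDP)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a mechanism can be differentially private against every efficient observer even though no mechanism with the same statistical guarantee looks like it. That is, $\eps$-IND-CDP does not imply $\eps$-SIM-CDP, which answers a question of Mironov, Pandey, Reingold and Vadhan. The proof is unconditional and uses datasets with two rows, whereas the earlier separation relied on differing-inputs obfuscation and keyless hash functions. Under the computational Diffie--Hellman assumption, the construction also gives an efficiently checkable task that a polynomial-time $\eps$-IND-CDP mechanism solves and no statistically $\eps$-private mechanism solves, whatever its running time. Both separations tolerate only an $o(1)$ increase in $\eps$.

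We also show that {\em approximate} simulators exist for datasets of bounded size. For privacy against circuits of size $s$, the best error that can be guaranteed is $1/\log s$, up to a factor $O(\log\log s)$. The proofs adapt the sampling and selector arguments of Arora, Ge, Liang, Ma and Zhang for generative adversarial nets.
\end{abstract}

\section{Introduction}

Differential privacy~\citep{dmns,dkmmn} is the standard guarantee for releasing information about a dataset. Changing one row may change the probability of any event by at most a factor $e^\eps$, plus a negligible term. As elsewhere in cryptography, it is natural to require this only for events that an efficient observer can recognize. The result is {\em computational differential privacy}~\citep{bno,mprv}, surveyed by \citet[Section 10]{vadhan}.

There are two ways to write the definition. A mechanism is {\em IND-CDP} if the privacy inequality holds for every event decided by a small circuit. It is {\em SIM-CDP} if there is a truly private mechanism, called the {\em simulator}, that small circuits cannot tell apart from it on any dataset. The simulator need not be efficient. The first definition is easier to verify, while the second lets one carry results about differential privacy over to the computational setting.

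SIM-CDP implies IND-CDP. \citet{mprv} asked whether the converse holds, and \citet{vadhan} lists this as an open problem. The difficulty lies in the number of datasets. By extending the dense model theorem of \citet{rttv}, Mironov et al.\ showed that each {\em pair} of adjacent datasets has a private pair of look-alike distributions. A simulator must instead choose one distribution per dataset that suits all of its neighbors, and there may be exponentially many datasets.

A second question in the same survey is whether a single curator can accomplish anything with computational privacy that is impossible with statistical privacy. (For two-party protocols the answer is yes~\citep{mmprtv}.) \citet{gky} gave negative answers for low-dimensional numerical tasks and for a class of black-box constructions. \citet{bcv} found a task on which computational privacy saves running time, though an inefficient statistically private mechanism solves it too.

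The closest work is that of \citet{gikkm}. They construct a task that an efficient IND-CDP mechanism solves and that no statistically private mechanism with constant $\eps$ solves. Such a task separates the two definitions as well when solutions can be checked efficiently, since the checker exposes any simulator. Their construction assumes differing-inputs obfuscation for public-coin samplers, keyless collision-resistant hash functions with short outputs, and non-interactive witness-indistinguishable proofs. As far as we know, the first question has had no unconditional answer, and neither has had an answer from standard assumptions.

\subsection{Our Contributions}

Our starting point is the analysis of generative adversarial nets (GANs) by \citet{aglmz}. They observe that a discriminator of bounded capacity cannot tell a distribution from a large enough random part of it. They also show that a {\em selector} can fold a mixture of generators into a single generator. We treat a mechanism as a family of generators, one per dataset, and build the selector out of privacy constraints that hold with equality. A simulator must obey these constraints too. It is thereby forced to reproduce a mixture that has too many components for any small circuit to inspect.

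Section~\ref{sec:separation} uses this to prove, with no assumptions, that $\eps$-IND-CDP does not imply $\eps$-SIM-CDP. It does not even imply $(\eps+\theta)$-SIM-CDP, for any prescribed $\theta$ tending to zero (Theorem~\ref{thm:main}). The mechanism there is not efficient.

Section~\ref{sec:efficient} makes the mechanism efficient under the computational Diffie--Hellman (CDH) assumption, and answers the second question at a fixed privacy level. The mechanism solves an efficiently checkable task with probability $1-\negl$. Every $(\eps,\negl)$-private mechanism has negligible success probability on some dataset (Theorem~\ref{thm:task}).

These results improve on \citet{gikkm} in their assumptions, but not in the size of the gap. That work rules out every constant privacy parameter, and ours rules out only $\eps+o(1)$.

Section~\ref{sec:equilibrium} proves a converse by the route that \citet{aglmz} take to equilibrium: apply the min-max theorem, then replace a mixed strategy by samples from it. For a fixed $\eps$ and a fixed number of rows, privacy against circuits of size $s$ yields a simulator with error $O(\log\log s/\log s)$, however large the rows and outputs are. Our counterexample shows that error $\Omega(1/\log s)$ can be necessary.

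\section{Preliminaries}
\label{sec:prelim}

\noindent{\bf Notations.} The security parameter is $\kappa$, and $\negl$ denotes a function that is $\kappa^{-\omega(1)}$. We write $(a)_+=\max\{a,0\}$. For a measure $\mu$ on a finite set, $\mu(f)=\sum_o\mu(o)f(o)$. The size of a Boolean circuit is its number of gates.

\medskip
\noindent{\bf Mechanisms and discriminators.} A dataset is an $n$-tuple of rows from a finite set. Two datasets are {\em adjacent} if they differ in one row. A mechanism $M$ assigns to each dataset $x$ a distribution $M_x$ on bit strings of a fixed length. It is {\em $(\eps,\delta)$-private against size $s$} if
\begin{equation}\label{eq:ind}
M_x(D)\le e^\eps M_{x'}(D)+\delta
\end{equation}
for all adjacent $x,x'$ and all circuits $D$ of size at most $s$. It is {\em $(\eps,\delta)$-DP} if \eqref{eq:ind} holds for all Boolean functions $D$. Equivalently, for all adjacent $x,x'$,
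\begin{equation}\label{eq:dp}
\sum_o\big(M_x(o)-e^\eps M_{x'}(o)\big)_+\le\delta.
\end{equation}
A mechanism $S$ is an {\em $(s,\tau)$-simulator} of $M$ if $|M_x(D)-S_x(D)|\le\tau$ for every dataset $x$ and every circuit $D$ of size at most $s$.

\medskip
\noindent{\bf The two definitions.} Consider a family of mechanisms indexed by $\kappa$, whose datasets and outputs have polynomial length.
\begin{itemize}
\item It is {\em $\eps$-IND-CDP} if, for every polynomial $s$, it is $(\eps,\negl)$-private against size $s(\kappa)$.
\item It is {\em $\eps$-SIM-CDP} if some $(\eps,\negl)$-DP family is an $(s(\kappa),\negl)$-simulator of it for every polynomial $s$.\footnote{One may instead require the simulator to be $(\eps,0)$-DP. Allowing a negligible $\delta$ only strengthens our separations.}
\end{itemize}

\section{Privacy without a simulator}
\label{sec:separation}

Fix $\eps>0$, a power of two $q\ge2$, and an integer $r\ge1$. Let $W=\Z_q^r$, let $C$ be a finite set, and let $P:W\times C\to\{0,1\}$. An output of our mechanism is either a triple $o=(y,c,a)\in W\times C\times\{0,1\}$ or a dummy symbol $*$, with a flag bit telling which. A string that encodes no triple is read as $*$. The set $C$ matters only in Section~\ref{sec:efficient}, and until then it can be taken to be a single point.

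\subsection{Small Discriminators Miss a Random Bit}

Think of each $w\in W$ as a generator that emits the bit $P(w,c)$. A circuit can have that bit wired in for any one $w$. If $w$ is chosen at random from a huge set, the circuit runs out of capacity, even when it is told which $w$ was chosen.

\begin{definition}
The function $P$ is {\em $(s,\eta)$-hiding} if, for every $z\in W$ and every circuit $D$ of size at most $s$,
$$\Big|\E_{y,c}\big[D(y,c,P(z-y,c))-D(y,c,1\oplus P(z-y,c))\big]\Big|\le\eta,$$
where $(y,c)$ is uniform on $W\times C$.
\end{definition}

\begin{lemma}\label{lem:random}
Let $C$ be a single point. If $K=q^r$ is large enough, then some $P$ is $(K^{1/4},K^{-1/4})$-hiding.
\end{lemma}

The graph of a random $P$ is a random half of all the triples. So the lemma says that small discriminators cannot detect this loss of diversity, and its proof is the concentration and union bound argument used by \citet{aglmz}. In cryptography that argument goes back to the sparse pseudorandom distributions of \citet{gk}. All proofs for this section appear in Appendix~\ref{app:separation}.

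\subsection{A Selector Made of Privacy Constraints}

\noindent{\bf Nodes and wires.} A {\em node} is a triple $g=(\sigma,j,z)$ with $\sigma\in\{0,1\}$, $0\le j\le r$ and $z\in W$. Nodes with $j=0$ are {\em leaves}. Let $\mathbf e_j$ be the $j$th unit vector of $W$. There are two kinds of {\em wires}.
\begin{itemize}
\item For $1\le j\le r$ and $\alpha\in\Z_q$, an ordinary wire joins $(\sigma,j-1,z)$ to $(\sigma,j,z+\alpha\mathbf e_j)$. It is {\em active} for the output $(y,c,a)$ if $y_j=\alpha$.
\item A {\em bridge} joins $(0,r,z)$ to $(1,r,z)$. It is active for every triple.
\end{itemize}
The node listed first is the {\em tail} of the wire. Write $y_{\le j}=(y_1,\dots,y_j,0,\dots,0)$. For a fixed $y$, the active wires partition the nodes into $q^r$ paths, one for each $w\in W$:
\begin{equation}\label{eq:path}
(0,0,w),\ (0,1,w+y_{\le1}),\ \dots,\ (0,r,w+y),\ (1,r,w+y),\ \dots,\ (1,1,w+y_{\le1}),\ (1,0,w).
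\end{equation}
Each path has $N=2r+1$ wires and $N+1$ nodes. The {\em bit} of the node $g=(\sigma,j,z)$ at $o=(y,c,a)$ is
$$b_g(o)=a\oplus\sigma\oplus P(z-y_{\le j},c).$$
The bit is constant on each half of the path~\eqref{eq:path}, and it flips at the bridge. Thus a node at level $j\ge1$ is a $q$-way selector controlled by $y_j$. A node at level $r$ selects among all $q^r$ leaves on its side.

\medskip
\noindent{\bf Datasets.} Every wire joins a node with $\sigma+j$ even to one with $\sigma+j$ odd. A dataset has two rows. The first holds an even node or a blank, and the second holds an odd node or a blank. Any other content is read as a blank.

We identify a node with the dataset that holds it and one fixed blank string. We identify a wire with the dataset that holds its two ends. Let $\cZ$ be the set of all nodes and wires. A node and a wire are adjacent exactly when the node is an end of the wire. Datasets with two blanks, or with two nodes that form no wire, are {\em idle}.

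\medskip
\noindent{\bf The mechanism.} Give each triple $o$ the weight
$$
\omega_x(o)=\begin{cases}
e^{\eps b_g(o)} & \text{if $x$ is the node $g$,}\\
e^{\eps (b_g(o)-1)} & \text{if $x$ is a wire with tail $g$ and is active for $o$,}\\
1 & \text{if $x$ is idle, or is a wire that is not active for $o$.}
\end{cases}
$$
Let $\lambda=e^{-\eps}(1-e^{-\eps})$. On dataset $x$, the mechanism $M^P$ draws a uniform triple $o$. It releases $o$ with probability $\lambda\omega_x(o)$, and otherwise releases $*$.

\begin{lemma}\label{lem:private}
If $P$ is $(s,\eta)$-hiding, then $M^P$ is $(\eps,e^\eps\eta)$-private against size $s$.
\end{lemma}

Statistical privacy fails only between a bridge and its end $(1,r,z)$. A small circuit cannot see this failure, because it cannot distinguish the two ends of the bridge.

\subsection{No Private Mechanism Matches the Score}

We now define the tests that expose a simulator. Set
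\begin{equation}\label{eq:params}
\beta=\frac{1}{2N}\cdot\frac{e^\eps-1}{e^\eps+1},\qquad \Lambda=e^\eps(1+\beta),\qquad \eps'=\ln\Lambda,\qquad \gamma=\frac{(1-e^{-\eps})^2}{8Nq}.
\end{equation}
Note that $\eps'\ge\eps+\beta/2$. The {\em score} of a triple $o$ on a dataset $x$ is
$$
u(x,o)=\begin{cases}
b_x(o) & \text{if $x$ is a leaf,}\\
1 & \text{if $x$ is any other node,}\\
-\Lambda & \text{if $x$ is a wire that is active for $o$,}\\
0 & \text{otherwise,}
\end{cases}
$$
and $u(x,*)=0$. Only the leaves refer to $P$, and each leaf refers to a single $w$.

\begin{lemma}\label{lem:score}
Let $X$ be uniform on $\cZ$. The following hold for every $P$.
\begin{enumerate}
\item[(a)] If $O\sim M^P_X$, then $\E[u(X,O)]\ge\gamma$.
\item[(b)] Let $S$ be any $(\eps',\delta)$-DP mechanism, let $\Xi\sim S_X$, and let $O$ be any function of $\Xi$. Then
$\E\big[(\E[u(X,O)\mid\Xi])_+\big]\le2\delta$. In particular $\E[u(X,O)]\le2\delta$.
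\end{enumerate}
\end{lemma}

The reason for (b) is that the two leaves of a path have opposite bits. So exactly $N$ nodes on the path score $1$, and they can be matched with its $N$ wires. Under differential privacy, the loss at each wire cancels the gain at its partner.

\begin{theorem}\label{thm:main}
Fix $\eps>0$.
\begin{enumerate}
\item[(i)] For every function $\theta(\kappa)\ge0$ that tends to zero, there is a family of mechanisms on two-row datasets that is $\eps$-IND-CDP but not $(\eps+\theta)$-SIM-CDP.
\item[(ii)] There is $c_\eps>0$ such that the following holds for all large $s$, with $\tau=c_\eps/\log s$. Some mechanism on two-row datasets is $(\eps,1/s)$-private against size $s$, yet no $(\eps+\tau,\tau)$-DP mechanism is a $(3,\tau)$-simulator of it.
\end{enumerate}
\end{theorem}

{\em Remark:} The mechanism stores a random table, so it is not efficient. An unconditional counterexample with an efficient mechanism would prove that $\mathsf{PSPACE}\not\subseteq\mathsf{P}/\mathrm{poly}$. Indeed, under that containment the best test in~\eqref{eq:ind} for a polynomial-time mechanism has polynomial size, so an IND-CDP mechanism is its own simulator. Note also that $M^P$ is $(2\eps,0)$-DP, so this construction cannot rule out all constant privacy parameters.

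\section{Efficient mechanisms and a separating task}
\label{sec:efficient}

The construction asks three things of $P$. The mechanism must evaluate $P(w,c)$ for a $c$ that it sampled itself. A leaf's test must evaluate $P(w,\cdot)$ for one fixed $w$. Finally, $P$ must be hiding. Diffie--Hellman key agreement~\citep{dh} provides all three, with $w$ serving as a public key.

We use CDH in the following form. For each $\kappa$ there are public parameters consisting of a $\kappa$-bit prime $p=2m+1$, with $m$ an odd prime, and a generator $\gen$ of the group $\G$ of squares modulo $p$. For uniform $d,k\in\Z_m$, every polynomial-size circuit computes $\gen^{dk}$ from $(\gen^d,\gen^k)$ with negligible probability. The algorithms below receive the public parameters as input.

\begin{theorem}\label{thm:task}
Assume CDH, and fix $\eps>0$ with $e^\eps$ rational. There are a constant $c_\eps>0$, a number of rows $n=\Theta(\kappa^3)$, and a polynomial-time predicate $U$ of a dataset and an output, such that the following hold.
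\begin{enumerate}
\item[(i)] Some polynomial-time $\eps$-IND-CDP mechanism satisfies $U$ with probability $1-\negl$ on every dataset.
\item[(ii)] Every $(\eps+c_\eps/\kappa,\delta)$-DP mechanism, of any running time, satisfies $U$ with probability at most $\delta\sqrt{n/\kappa}+2e^{-\kappa}$ on some dataset.
\end{enumerate}
In particular, the mechanism in (i) is not $(\eps+c_\eps/\kappa)$-SIM-CDP.
\end{theorem}

The proof, in Appendix~\ref{app:efficient}, makes two further changes. Each leaf's row now carries its secret key, so the score can be computed from the dataset. We also run many copies on disjoint pairs of rows, which leaves $\eps$ unchanged and concentrates the average score. A private mechanism may correlate the copies, and the conditional form of Lemma~\ref{lem:score}(b) handles this. Conditioning on the output and revealing independent inputs one at a time is also the method behind the privacy audits of \citet{snj}.

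\section{Equilibrium and existence of approximate simulators}
\label{sec:equilibrium}

Theorem~\ref{thm:main} rules out simulators with negligible error. It leaves room for simulators whose error tends to zero slowly, and we now show that these exist.

Imagine finding a simulator by playing a GAN-like game. The generator proposes a distribution for every dataset. The discriminator may complain that some circuit distinguishes a proposal from the real mechanism. It may also complain that two adjacent proposals violate privacy. If the generator cannot win, the min-max theorem gives a single mixture of complaints that defeats every proposal. We would like to turn this mixture into a small circuit that violates~\eqref{eq:ind}. The obstacle is that the mixture may involve exponentially many datasets, all of which interact.

\medskip
{\sc informal theorem:} {\em On datasets of bounded size, it is enough to follow these interactions for $O(1/\tau)$ steps, sampling $O(1/\tau)$ complaints at each step. So privacy against combinations of $\exp(\tilde O(1/\tau))$ tests gives a simulator with error $\tau$.}

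\begin{theorem}\label{thm:converse}
There is a universal constant $C_0$ such that the following holds for all integers $s\ge1$ and $T\ge2$. Let $M$ be a mechanism on $n$-row datasets that is $(\eps,\frac1{nT})$-private against size $(s+n)T^{C_0T}$. Then $M$ has an $(\eps,\tau)$-DP $(s,\tau)$-simulator, where
$$\tau=54\,e^{(n+2)\eps}/T.$$
\end{theorem}

The proof is in Appendix~\ref{app:equilibrium}. For each output, the generator's best response solves a linear program. We run the stochastic extragradient method~\citep{nemirovski,jnt} on that program and unroll it around one variable, in the manner of the local algorithms of \citet{pr}. This produces the small circuits to which~\eqref{eq:ind} applies.

\begin{corollary}\label{cor:tight}
Fix $n\ge2$ and $\eps>0$. Every $n$-row mechanism that is $(\eps,1/s)$-private against size $s$ has an $(\eps,\tau)$-DP $(\sqrt s,\tau)$-simulator with $\tau=O(\log\log s/\log s)$. For some such mechanisms, $\tau=\Omega(1/\log s)$ is necessary.
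\end{corollary}

\section{Conclusions}

The two definitions of computational differential privacy differ, and no cryptographic assumption is needed to see it. Privacy constraints can force a simulator to compute a function that no small discriminator can compute. For datasets of bounded size, the resulting simulation error is determined up to a $\log\log s$ factor. Under CDH, computational privacy also permits tasks that statistical privacy at the same level forbids.

Two questions remain. Our separations depend on constraints that hold with equality, and we do not know whether an unbounded gap in $\eps$ follows from standard assumptions. Also, the task in Theorem~\ref{thm:task} is contrived, and we do not know of a natural one.

\begin{thebibliography}{18}

\bibitem[Arora et~al.(2017)]{aglmz}
S.~Arora, R.~Ge, Y.~Liang, T.~Ma, and Y.~Zhang.
Generalization and equilibrium in generative adversarial nets (GANs). In \emph{ICML}, 2017.

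\bibitem[Beimel et~al.(2008)]{bno}
A.~Beimel, K.~Nissim, and E.~Omri.
Distributed private data analysis: Simultaneously solving how and what. In \emph{CRYPTO}, 2008.

\bibitem[Bun et~al.(2016)]{bcv}
M.~Bun, Y.-H. Chen, and S.~Vadhan.
Separating computational and statistical differential privacy in the client-server model. In \emph{TCC}, 2016.

\bibitem[Diffie and Hellman(1976)]{dh}
W.~Diffie and M.~Hellman.
New directions in cryptography. \emph{IEEE Transactions on Information Theory}, 22(6), 1976.

\bibitem[Dwork et~al.(2006a)]{dmns}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Dwork et~al.(2006b)]{dkmmn}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.

\bibitem[Ghazi et~al.(2023)]{gikkm}
B.~Ghazi, R.~Ilango, P.~Kamath, R.~Kumar, and P.~Manurangsi.
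Towards separating computational and statistical differential privacy. In \emph{FOCS}, 2023.

\bibitem[Goldreich and Krawczyk(1992)]{gk}
O.~Goldreich and H.~Krawczyk.
Sparse pseudorandom distributions. \emph{Random Structures and Algorithms}, 3(2), 1992.

\bibitem[Goldreich and Levin(1989)]{gl}
O.~Goldreich and L.~Levin.
A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.

\bibitem[Groce et~al.(2011)]{gky}
A.~Groce, J.~Katz, and A.~Yerukhimovich.
Limits of computational differential privacy in the client/server setting. In \emph{TCC}, 2011.

\bibitem[Juditsky et~al.(2011)]{jnt}
A.~Juditsky, A.~Nemirovski, and C.~Tauvel.
Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems}, 1(1), 2011.

\bibitem[McGregor et~al.(2010)]{mmprtv}
A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan.
The limits of two-party differential privacy. In \emph{FOCS}, 2010.

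\bibitem[Mironov et~al.(2009)]{mprv}
I.~Mironov, O.~Pandey, O.~Reingold, and S.~Vadhan.
Computational differential privacy. In \emph{CRYPTO}, 2009.

\bibitem[Nemirovski(2004)]{nemirovski}
A.~Nemirovski.
Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM Journal on Optimization}, 15(1), 2004.

\bibitem[Parnas and Ron(2007)]{pr}
M.~Parnas and D.~Ron.
Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoretical Computer Science}, 381, 2007.

\bibitem[Reingold et~al.(2008)]{rttv}
O.~Reingold, L.~Trevisan, M.~Tulsiani, and S.~Vadhan.
Dense subsets of pseudorandom sets. In \emph{FOCS}, 2008.

\bibitem[Steinke et~al.(2023)]{snj}
T.~Steinke, M.~Nasr, and M.~Jagielski.
Privacy auditing with one (1) training run. In \emph{NeurIPS}, 2023.

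\bibitem[Vadhan(2017)]{vadhan}
S.~Vadhan.
The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\subsection{Omitted Proofs for Section~\ref{sec:separation}}
\label{app:separation}

We first show that a random table is hiding.

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Choose the $K$ bits $P(w)$ independently and uniformly, and fix $z$ and $D$. As $y$ ranges over $W$, the terms $D(y,P(z-y))-D(y,1\oplus P(z-y))$ are independent, have mean zero, and lie in $[-1,1]$. By Hoeffding's inequality, their average exceeds $K^{-1/4}$ in absolute value with probability at most $2\exp(-K^{1/2}/2)$.

There are $K$ choices of $z$. There are $\exp(O(K^{1/4}\log K))$ circuits of size at most $K^{1/4}$ on $\log_2K+2$ input bits. For large $K$ the union bound is less than $1$.
\end{proof}

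Next we check privacy for each kind of adjacent pair.

\begin{proof}[Proof of Lemma~\ref{lem:private}]
Write $M=M^P$. Since $\lambda\omega_x(o)\le1-e^{-\eps}$, we have $M_x(*)\in[e^{-\eps},1]$ for every $x$. Hence $M_x$ and $M_{x'}$ are pointwise within a factor $e^\eps$ whenever $\omega_x$ and $\omega_{x'}$ are.

Nodes and idle datasets have weights in $\{1,e^\eps\}$. Wires and idle datasets have weights in $\{e^{-\eps},1\}$. So only a wire $v$ and one of its ends $g$ remain to be compared. If $v$ is not active for $o$, then $\omega_v(o)=1$, which is within a factor $e^\eps$ of $\omega_g(o)$. If $v$ is active and $g$ has the same bit as the tail of $v$, then $\omega_g(o)=e^\eps\omega_v(o)$. This covers both ends of an ordinary wire and the tail of a bridge.

Finally, let $v$ be the bridge from $g=(0,r,z)$ to $g'=(1,r,z)$. We have $b_{g'}=1-b_g$, and $b_g$ is a uniform bit for uniform $o$. Thus $M_g(*)=M_{g'}(*)$, and for a circuit $D$ of size at most $s$,
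$$|M_g(D)-M_{g'}(D)|=\frac{\lambda(e^\eps-1)}2\,\Big|\E_o[D(o)\mid b_g(o)=1]-\E_o[D(o)\mid b_g(o)=0]\Big|\le\eta.$$
The last step uses $\lambda(e^\eps-1)\le1$ and the hiding property, since $b_g(o)=0$ means $a=P(z-y,c)$. As $M_g$ and $M_v$ are pointwise within a factor $e^\eps$, we get
$$M_{g'}(D)\le e^\eps M_v(D)+\eta\qquad\text{and}\qquad M_v(D)\le e^\eps M_{g'}(D)+e^\eps\eta. \qedhere$$
\end{proof}

Now we compare the score of $M^P$ with that of a private mechanism.

\begin{proof}[Proof of Lemma~\ref{lem:score}]
(a) Let $\bar u(x)$ be the expected score of $M^P$ on $x$. For fixed $y$ and $c$, each bit $b_g$ is uniform over the choice of $a$. Therefore
\begin{equation}\label{eq:ubar}
\bar u(x)=\begin{cases}
\lambda e^\eps/2 & \text{for a leaf,}\\
\lambda(1+e^\eps)/2 & \text{for any other node,}\\
-\Pr_y[x\text{ is active}]\cdot\lambda(1+\beta)(1+e^\eps)/2 & \text{for a wire,}\\
0 & \text{for an idle dataset.}
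\end{cases}
\end{equation}
There are $2q^r$ leaves and $(N-1)q^r$ other nodes. For every $y$, exactly $Nq^r$ wires are active. By~\eqref{eq:params}, $N\beta(1+e^\eps)=(e^\eps-1)/2$, so
$$\sum_{x\in\cZ}\bar u(x)=q^r\lambda\Big(e^\eps-\frac{1+e^\eps}2-\frac{N\beta(1+e^\eps)}2\Big)=q^r\,\frac{\lambda(e^\eps-1)}4=q^r\,\frac{(1-e^{-\eps})^2}4.$$
Since $|\cZ|=(N+1)q^r+(2rq+1)q^r\le2Nq\cdot q^r$, the average is at least $\gamma$.

(b) Fix a value $\xi$ of $\Xi$, and let $o$ be the corresponding value of $O$. We claim that
\begin{equation}\label{eq:matching}
\sum_{x\in\cZ}u(x,o)S_x(\xi)\le\sum_{\text{wires }v}\ \sum_{\text{ends $g$ of }v}\big(S_g(\xi)-\Lambda S_v(\xi)\big)_+.
\end{equation}
This is clear if $o=*$. Otherwise, every dataset in $\cZ$ with a nonzero score lies on exactly one of the paths~\eqref{eq:path}. The two leaves of a path have opposite bits. List the path as $g_0,v_1,g_1,\dots,v_N,g_N$, starting from the leaf whose bit is $0$. Its contribution to the left side of~\eqref{eq:matching} is then exactly $\sum_{i=1}^N(S_{g_i}(\xi)-\Lambda S_{v_i}(\xi))$. The paths are disjoint, which proves~\eqref{eq:matching}.

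The quantity to be bounded equals
$$\frac1{|\cZ|}\sum_\xi\Big(\sum_{x\in\cZ}u(x,o(\xi))S_x(\xi)\Big)_+.$$
The right side of~\eqref{eq:matching} is nonnegative, so it also bounds the positive part. By~\eqref{eq:dp}, each pair $(v,g)$ contributes at most $\delta$ when summed over $\xi$. There are at most $2|\cZ|$ such pairs.
\end{proof}

The separation follows by choosing $q$ and $r$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $P$ from Lemma~\ref{lem:random} and let $M=M^P$. By Lemma~\ref{lem:private}, $M$ is $(\eps,e^\eps K^{-1/4})$-private against size $K^{1/4}$.

For $x\in\cZ$, the function $u(x,\cdot)$ equals $D_x$ or $-\Lambda D_x$ for a Boolean test $D_x$. This test checks the flag bit, and may also compare $a$ or one coordinate $y_j$ with a constant. It has size $O(\log q)$, and size at most $3$ when $q=2$.

Let $S$ be $(\eps',\gamma/4)$-DP. By Lemma~\ref{lem:score}, the average score of $M$ exceeds that of $S$ by at least $\gamma/2$. Hence some $x\in\cZ$ satisfies
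\begin{equation}\label{eq:advantage}
|M_x(D_x)-S_x(D_x)|\ge\frac{\gamma}{2\Lambda}.
\end{equation}

(i) Let $q$ be the power of two in $[\kappa,2\kappa)$. Let $r$ be the largest integer in $[1,\kappa]$ for which $\beta/2\ge\theta(\kappa)$. Since $\theta\to0$, this $r$ exists for large $\kappa$ and tends to infinity. Rows and outputs have polynomial length, and $K=q^r$ is superpolynomial. So the family is $\eps$-IND-CDP.

We have $\eps+\theta\le\eps'$ and $\gamma=\Omega(\kappa^{-2})$. Any $(\eps+\theta,\negl)$-DP family is therefore $(\eps',\gamma/4)$-DP for large $\kappa$. By~\eqref{eq:advantage}, circuits of size $O(\log\kappa)$ distinguish it from $M$ with advantage $\Omega(\kappa^{-2})$.

(ii) Let $q=2$ and $r=\lceil4\log_2(e^\eps s)\rceil$. Then $K^{1/4}\ge e^\eps s$, so $M$ is $(\eps,1/s)$-private against size $s$. Each of $\beta/2$, $\gamma/4$ and $\gamma/(2\Lambda)$ is $\Omega(1/\log s)$. Choose $c_\eps$ so that $\tau$ is smaller than all three, and apply~\eqref{eq:advantage}.
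\end{proof}

\subsection{Omitted Proofs for Section~\ref{sec:efficient}}
\label{app:efficient}

We use the theorem of \citet{gl} in the following form. Let $(A,B)$ be jointly distributed strings of polynomial length, with $B\in\{0,1\}^\kappa$. Suppose that every polynomial-size circuit computes $B$ from $A$ with negligible probability. Then, for an independent uniform $\rho\in\{0,1\}^\kappa$, polynomial-size circuits have negligible advantage in distinguishing $(A,\rho,\langle\rho,B\rangle\bmod2)$ from $(A,\rho,\text{a uniform bit})$.

\begin{proof}[Proof of Theorem~\ref{thm:task}]
\noindent{\bf The function $P$.} Take $q=2$ and $r=2\kappa$. Reading $w\in W$ as an integer in binary, put
$$h_w=\big(1+(w\bmod(p-1))\big)^2\bmod p\ \in\G.$$
Let $C=\G\times\{0,1\}^\kappa$. Writing group elements as $\kappa$-bit strings, define
$$P\big(w,(\gen^k,\rho)\big)=\langle\rho,h_w^k\rangle\bmod2.$$

Given a uniform $h\in\G$, one can efficiently sample a nearly uniform $w$ with $h_w=h$. Pick one of the two square roots $\pm h^{(m+1)/2}$ at random, and then pick a random $w<2^{2\kappa}$ in the corresponding residue class modulo $p-1$. The result is within $O(2^{-\kappa})$ of uniform in total variation.

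So under CDH, polynomial-size circuits compute $h_w^k$ from $(w,\gen^k)$ with negligible probability when $w$ and $k$ are uniform. By the Goldreich--Levin theorem, both $P(w,c)$ and its complement are indistinguishable from a uniform bit given $(w,c)$. For fixed $z$, the substitution $y=z-w$ preserves uniformity and costs $O(\kappa)$ gates. Hence $P$ is $(s,\negl)$-hiding for every polynomial $s$, and $M^P$ is $\eps$-IND-CDP by Lemma~\ref{lem:private}.

\medskip
\noindent{\bf Efficiency.} Encode the leaf $(\sigma,0,w)$ as a row that also contains the unique $d\in\Z_m$ with $\gen^d=h_w$. A row with a wrong $d$ is read as a blank. This only renames rows, so Lemmas~\ref{lem:private} and~\ref{lem:score} are unaffected, and rows can be parsed in polynomial time.

The mechanism samples $c=(\gen^k,\rho)$ by choosing $k$ itself, so it can compute $P(w,c)$ for any $w$. It therefore runs in polynomial time, up to an exponentially small sampling error that we absorb into $\negl$. The score is also computable in polynomial time, since membership in $\G$ is easy to test and a leaf's key gives $h_w^k=(\gen^k)^d$. The same holds for $\bar u$, by~\eqref{eq:ubar}.

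\medskip
\noindent{\bf The task.} Let $t=\lceil72\Lambda^2\kappa/\gamma^2\rceil$ and $n=2t$. Since $\gamma=\Theta(1/\kappa)$, we have $n=\Theta(\kappa^3)$. View a dataset as $t$ two-row blocks $x_1,\dots,x_t$, and an output as $o_1,\dots,o_t$. The predicate $U$ holds when
$$\frac1t\sum_{i=1}^tu(x_i,o_i)\ \ge\ \frac1t\sum_{i=1}^t\bar u(x_i)-\frac\gamma2.$$

\noindent{\bf Part (i).} Run $M^P$ independently on each block. Adjacent datasets differ in one block, and by averaging, the outputs of the other blocks can be wired into a distinguishing circuit. So this mechanism is $\eps$-IND-CDP. On any dataset the scores are independent, with means $\bar u(x_i)$, and each lies in an interval of length at most $\Lambda$. By Hoeffding's inequality, $U$ fails with probability at most $\exp(-t\gamma^2/(2\Lambda^2))\le e^{-\kappa}$.

\medskip
\noindent{\bf Part (ii).} Choose $c_\eps$ so that $c_\eps/\kappa\le\beta/2$, and let $S$ be $(\eps',\delta)$-DP. Draw $X_1,\dots,X_t$ independently and uniformly from $\cZ$. Let $\Xi=(O_1,\dots,O_t)$ be the output of $S$ on this dataset, and put
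$$a_i=\E\big[u(X_i,O_i)\mid\Xi,X_1,\dots,X_{i-1}\big].$$
Fix $X_1,\dots,X_{i-1}$. The map from $X_i$ to $\Xi$, averaged over the later blocks, is an $(\eps',\delta)$-DP mechanism on two-row datasets. Lemma~\ref{lem:score}(b) therefore gives $\E[(a_i)_+]\le2\delta$.

If $U$ holds, then at least one of the following three events occurs:
$$\frac1t\sum_ia_i\ge\frac\gamma6,\qquad \frac1t\sum_i\big(u(X_i,O_i)-a_i\big)\ge\frac\gamma6,\qquad \frac1t\sum_i\bar u(X_i)\le\frac{5\gamma}6.$$
By Markov's inequality applied to $\frac1t\sum_i(a_i)_+$, the first has probability at most $12\delta/\gamma\le\delta\sqrt{n/\kappa}$.

The terms in the second event are martingale differences for the filtration generated by $(\Xi,X_1,\dots,X_i)$. The terms in the third are independent, with mean at least $\gamma$ by Lemma~\ref{lem:score}(a). In both cases each term lies, given the past, in an interval of length at most $2\Lambda$. By the Azuma--Hoeffding inequality, each of these two events has probability at most $\exp(-t\gamma^2/(72\Lambda^2))\le e^{-\kappa}$.

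This bounds the success probability on a random dataset, and hence on some fixed dataset. For the last assertion of the theorem, the predicate $U$ with that dataset wired in distinguishes the mechanism of part (i) from $S$ whenever $\delta$ is negligible.
\end{proof}

\subsection{Omitted Proofs for Section~\ref{sec:equilibrium}}
\label{app:equilibrium}

We prove Theorem~\ref{thm:converse} through a sequence of steps. Apart from Section~\ref{sec:prelim}, the notation here is independent of the earlier sections. Put $B=e^{n\eps}$ and $\tau_0=18Be^\eps/T$, so that $\tau=3e^\eps\tau_0$. We may assume $\tau<1$, since otherwise $M$ is its own simulator. In particular $e^\eps\le T$.

\paragraph{The game.} Fix a dataset $x_0$ and let $\mu=M_{x_0}$. The generator chooses $\rho_x(o)\in[0,1]$ for every dataset $x$ and output $o$. This defines measures $\nu_x(o)=B\rho_x(o)\mu(o)$. The discriminator chooses one of finitely many complaints, of two kinds.
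\begin{itemize}
\item A pair $(x,D)$, where $D$ or $-D$ is either the constant $1$ or a circuit of size at most $s$. The payoff is $M_x(D)-\nu_x(D)$.
\item An ordered pair $\ell=(x,x')$ of adjacent datasets. The payoff is $\sum_o(\nu_x(o)-e^\eps\nu_{x'}(o))_+$.
\end{itemize}
Suppose some $\rho$ keeps every payoff at most $\tau_0$. Then each $\nu_x$ has total mass within $\tau_0$ of $1$, so its normalization $S_x$ satisfies $\|S_x-\nu_x\|_1\le\tau_0$. It follows that $S$ is $(\eps,(2+e^\eps)\tau_0)$-DP and is an $(s,2\tau_0)$-simulator, which proves the theorem.

The payoffs are convex and continuous in $\rho$. By the min-max theorem, it suffices to find, for each probability distribution $w$ on complaints, a $\rho$ with expected payoff at most $\tau_0$. Fix such a $w$.

\paragraph{One linear program per output.} Let $\pi_x$ be the total weight of the complaints that mention $x$, so that $\sum_x\pi_x\le2$. Discard the datasets with $\pi_x=0$ and the pairs with $w_\ell=0$. Let $U_x(o)=\sum_Dw_{(x,D)}D(o)$. For vectors $\rho=(\rho_x)$ and $\phi=(\phi_\ell)$ with entries in $[0,1]$, define
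\begin{align*}
R_x(o,\phi)&=U_x(o)-\sum_{\ell=(x,\cdot)}w_\ell\phi_\ell+e^\eps\sum_{\ell=(\cdot,x)}w_\ell\phi_\ell,\\
L_o(\rho,\phi)&=\sum_x\rho_xR_x(o,\phi)=\sum_xU_x(o)\rho_x-\sum_{\ell=(x,x')}w_\ell\phi_\ell(\rho_x-e^\eps\rho_{x'}),
\end{align*}
and $V(o)=\max_\rho\min_\phi L_o(\rho,\phi)$. Minimizing over $\phi$ produces the positive parts in the payoff, and the generator can optimize separately for each $o$. So its least expected payoff is $\sum_xM_x(U_x)-B\mu(V)$. It remains to prove
\begin{equation}\label{eq:goal}
\sum_xM_x(U_x)\le B\mu(V)+\tau_0.
\end{equation}

\paragraph{Sampling the complaints.} A {\em sample at $x$} is a complaint that mentions $x$, drawn with probability proportional to its weight. Its value is $D(o)$ if it is $(x,D)$, is $-\phi_\ell$ if it is $\ell=(x,\cdot)$, and is $e^\eps\phi_\ell$ if it is $\ell=(\cdot,x)$. This value lies in $[-e^\eps,e^\eps]$ and has mean $R_x(o,\phi)/\pi_x$. The law of the sampled complaint does not depend on $o$, and we use the same samples for every $o$.

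Give vectors $z=(\rho,\phi)$ the inner product with $\|z\|^2=\sum_x\pi_x\rho_x^2+\sum_\ell w_\ell\phi_\ell^2$. Let $Q$ be the box of vectors with entries in $[0,1]$. We have $\|z\|^2\le3$ on $Q$, and the projection $\Pi$ onto $Q$ clips each coordinate. For a fixed $o$, let
$$F(\rho,\phi)=\Big(\big(-R_x(o,\phi)/\pi_x\big)_x,\ \big(e^\eps\rho_{x'}-\rho_x\big)_{\ell=(x,x')}\Big).$$
Let $\hat F$ be the same, except that each $R_x/\pi_x$ is replaced by the average value of $T$ fresh samples at $x$. With $h=e^{-\eps}/4$ and $z_1=0$, iterate for $k=1,\dots,T$:
$$\tilde z_k=\Pi\big(z_k-h\hat F(z_k)\big),\qquad z_{k+1}=\Pi\big(z_k-h\hat F(\tilde z_k)\big).$$
Let $(\bar\rho(o),\bar\phi(o))$ be the average of $\tilde z_1,\dots,\tilde z_T$, and write $\bar R_x(o)=R_x(o,\bar\phi(o))$. Expectations below are over the samples. The next claim follows the analysis of \citet{jnt}, which we include for completeness.

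\begin{claim}\label{claim:gap}
For every $o$, we have $\E\sum_x(\bar R_x(o))_+\le V(o)+10e^\eps/T$.
\end{claim}

\begin{proof}
Let $(A\rho)_\ell=\rho_x-e^\eps\rho_{x'}$ for $\ell=(x,x')$. Then
$$\|A\rho\|^2\le2e^{2\eps}\sum_{\ell=(x,x')}w_\ell(\rho_x^2+\rho_{x'}^2)\le2e^{2\eps}\|\rho\|^2.$$
The linear part of $F$ is $(\rho,\phi)\mapsto(A^*\phi,-A\rho)$, so $F$ is $\sqrt2e^\eps$-Lipschitz.

Write the two estimates in step $k$ as $g_k=F(z_k)+\xi_k$ and $\tilde g_k=F(\tilde z_k)+\tilde\xi_k$. Given the earlier samples, each error has mean zero and expected squared norm at most $2e^{2\eps}/T$. For any $u\in Q$, the two projections and the Cauchy--Schwarz inequality give
\begin{align*}
2h\langle\tilde g_k,z_{k+1}-u\rangle&\le\|z_k-u\|^2-\|z_{k+1}-u\|^2-\|z_{k+1}-z_k\|^2,\\
2h\langle g_k,\tilde z_k-z_{k+1}\rangle&\le\|z_{k+1}-z_k\|^2-\|\tilde z_k-z_{k+1}\|^2-\|\tilde z_k-z_k\|^2,\\
2h\langle\tilde g_k-g_k,\tilde z_k-z_{k+1}\rangle&\le h^2\|\tilde g_k-g_k\|^2+\|\tilde z_k-z_{k+1}\|^2.
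\end{align*}
Also $h^2\|\tilde g_k-g_k\|^2\le\frac38\|\tilde z_k-z_k\|^2+3h^2(\|\xi_k\|^2+\|\tilde\xi_k\|^2)$. Adding these inequalities and summing over $k$ gives
$$h\sum_k\langle F(\tilde z_k),\tilde z_k-u\rangle\le\frac32+\frac{3h^2}2\sum_k\big(\|\xi_k\|^2+\|\tilde\xi_k\|^2\big)-h\sum_k\langle\tilde\xi_k,\tilde z_k\rangle+\sqrt3\,h\Big\|\sum_k\tilde\xi_k\Big\|.$$
The right side does not depend on $u$. Since the $\tilde\xi_k$ are martingale differences, its expectation is at most $\frac32+\frac38+0+\frac{\sqrt6}4<\frac52$.

For $z=(\rho,\phi)$ and $u=(\rho',\phi')$, we have $\langle F(z),z-u\rangle=L_o(\rho',\phi)-L_o(\rho,\phi')$, which is affine in $z$. Maximizing over $u$ and dividing by $hT$ therefore yields
$$\E\Big[\max_{\rho'}L_o(\rho',\bar\phi)-\min_{\phi'}L_o(\bar\rho,\phi')\Big]\le\frac{5}{2hT}=\frac{10e^\eps}T.$$
The maximum equals $\sum_x(\bar R_x(o))_+$, and the minimum is at most $V(o)$.
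\end{proof}

For each $x$, draw $T^2$ further samples at $x$. Let $\psi_x(o)\in[0,e^\eps]$ be the positive part of their average value at $(o,\bar\phi(o))$. Given $\bar\phi$, that average has mean $\bar R_x(o)/\pi_x$ and standard deviation at most $e^\eps/T$. Hence, for every $o$,
\begin{equation}\label{eq:psi}
\E\bar R_x(o)\ \le\ \pi_x\E\psi_x(o)\ \le\ \E(\bar R_x(o))_++\pi_xe^\eps/T.
\end{equation}

\paragraph{Applying computational privacy.} The sampling makes each of these functions of $o$ easy to compute.

\begin{claim}\label{claim:small}
Fix all the samples, and let $f$ be one of the functions $\bar\phi_\ell$ or $e^{-\eps}\psi_x$. If $C_0$ is large enough, then for all adjacent datasets $x_1,x_2$,
$$M_{x_1}(f)\le e^\eps M_{x_2}(f)+\frac2{nT}\qquad\text{and}\qquad M_{x_1}(f)\le B\mu(f)+\frac{2B}T.$$
\end{claim}

\begin{proof}
Each coordinate of an iterate is a clipped linear combination of at most $T+1$ earlier coordinates and values $D(o)$. Unrolling the $2T$ updates and the final averages expresses $f$ as a formula of depth $O(T)$ and size $T^{O(T)}$. Its inputs are circuits of size at most $s$ and constants, and its coefficients are at most $e^\eps\le T$ in absolute value.

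Arithmetic with $O(T\log T+\log n)$ bits therefore computes a function $\hat f$, with values in $[0,1]$, that is everywhere within $1/(2nTe^\eps)$ of $f$. Each test $\mathbf 1[\hat f>\theta]$ has size at most $(s+n)T^{C_0T}$, and $\hat f$ is the average of these tests over $\theta\in[0,1]$. The hypothesis on $M$ gives $M_{x_1}(\hat f)\le e^\eps M_{x_2}(\hat f)+1/(nT)$. Replacing $\hat f$ by $f$ costs at most another $1/(nT)$, which proves the first inequality. The second follows by applying the first along a path of at most $n$ row changes from $x_1$ to $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By the definition of $R_x$, for every choice of samples,
$$\sum_xM_x(U_x)=\sum_xM_x(\bar R_x)+\sum_{\ell=(x,x')}w_\ell\big(M_x(\bar\phi_\ell)-e^\eps M_{x'}(\bar\phi_\ell)\big).$$
The last sum is at most $2/T$ by Claim~\ref{claim:small}. Take expectations, and apply in turn~\eqref{eq:psi}, Claim~\ref{claim:small}, \eqref{eq:psi} again, and Claim~\ref{claim:gap}:
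\begin{align*}
\sum_xM_x(U_x)&\le\E\sum_x\pi_xM_x(\psi_x)+\frac2T\\
&\le B\,\E\sum_x\pi_x\mu(\psi_x)+\frac{4Be^\eps}T+\frac2T\\
&\le B\,\E\sum_x\mu\big((\bar R_x)_+\big)+\frac{6Be^\eps}T+\frac2T\\
&\le B\mu(V)+\frac{18Be^\eps}T.
\end{align*}
This is~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For large $s$, let $T=\lfloor\ln s/(3C_0\ln\ln s)\rfloor$. Then $T^{C_0T}\le s^{1/3}$, so $(\lceil\sqrt s\rceil+n)T^{C_0T}\le s$ and $1/s\le1/(nT)$. Theorem~\ref{thm:converse} gives the upper bound. The lower bound is Theorem~\ref{thm:main}(ii), applied to a mechanism that ignores all but its first two rows. Fixing the other rows turns any simulator of that mechanism into a simulator of the two-row one.
\end{proof}

\end{document}
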